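# The Minimax Cost of Mean and Variance Outliers in Sparse Regression with Arbitrarily Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression with a random design, an arbitrary error covariance $\Sigma$, and a non-vanishing fraction of outliers. Among $n$ responses, $k$ carry mean shifts or inflated variances, and $m$ further cases may be replaced by arbitrary leverage points. We show that the effective noise variance is the $(k+2m)$-th smallest eigenvalue of $\Sigma$, whatever the eigenvectors, up to a shift of the index by an arbitrarily small multiple of $n$. The upper bound comes from an oracle inequality that holds for every error vector: searching over exponentially many error structures costs only a constant factor. The estimator minimizes a bounded loss that is subharmonic rather than convex. It selects the relevant features without detecting the outliers, and it adapts to unknown variance components and spectral densities. For outliers in the response we also find the exact asymptotic minimax variance, which carries Huber's minimax principle over to correlated errors. Finally, under the planted sparse vector conjecture, no polynomial-time estimator comes within a polynomial factor of the optimal error for all $\Sigma$.

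*Keywords:* Correlated errors; Mean-shift outliers; Minimax efficiency; Mixed-effects models; Variable selection; Variance-inflation outliers.

## 1 Introduction

Regression errors are often correlated, because data are collected in groups, over time or across space. Generalized least squares can then be far more accurate than a fit that ignores the correlation. Outliers put this gain at risk. Whitening can spread one bad response over all cases, while a robust fit to the raw residuals gives up the gain altogether.

The two classical descriptions of a bad response are the *mean-shift outlier model* (MSOM) and the *variance-inflation outlier model* (VIOM) (Cook et al. 1982). Insolia et al. (2021) let both occur in a high-dimensional linear model, with the goal of combining feature selection, high breakdown and optimal efficiency. Their guarantees assume independent errors and outliers large enough to be detected. They leave open the treatment of correlated errors, and of mixed models with several outlying errors and random effects in unknown positions.

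We determine what can be achieved in these settings, with no assumption on the size of the outliers. For a design with independent centered rows, the accuracy of ordinary least squares is governed by the arithmetic mean of the eigenvalues of $\Sigma$, and that of generalized least squares by their harmonic mean. We find that the best accuracy under contamination is governed by a *quantile* of the eigenvalues. Specifically:

(i) Given any $e^{O(n)}$ subspaces of proportional codimension, one estimator does as well, up to a constant, as an oracle that knows which of them is closest to the error vector (Theorem 1).

(ii) For every $\Sigma$, each outlying response costs one of the smallest eigenvalues, and each replaced case costs two (Theorem 2).

(iii) For outlying responses, and when the lower part of the spectrum is well conditioned, the exact minimax variance is the inverse of a least Fisher information on $\mathbb R^n$. It is compatible with consistent selection and nearly maximal breakdown (Theorem 3).

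(iv) Approaching the optimal error for all $\Sigma$ is at least as hard as detecting a sparse vector planted in a random subspace (Theorem 4).

The main idea is that a random design moves the residual vector in an isotropic direction. A loss therefore needs only a large Laplacian near the error vector, and need not be convex. We construct such a loss near any union of exponentially many subspaces.

Section 2 reviews related work. Section 3 presents the estimator, Section 4 the minimax theory, and Section 5 applications with unknown covariance. Section 6 concludes. Proofs are in Appendix A, and the known results they use are stated in Appendix B.

## 2 Background

### 2.1 Outliers with Independent Errors

Huber (1964) showed that the minimax variance over a contamination neighborhood is the inverse of its least Fisher information. The version with Gaussian mean shifts was studied by Mallows (1978) and Bickel and Collins (1983).

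In sparse regression, replacing $m$ cases adds a term of order about $m/n$ to the error (Dalalyan and Thompson 2019; Gao 2020). If the outliers are independent of a centered design, Huber's estimator remains consistent even when they form a large majority (d'Orsi et al. 2021a,b). Liu and Novikov (2024) allow both kinds of contamination. Recent work treats response outliers that depend on clean covariates (Diakonikolas et al. 2026) and unknown case-specific variances (Compton and Schramm 2026). All these results measure noise one case at a time. In our terms, they concern error vectors close to a *coordinate* subspace.

### 2.2 Outliers with Structured Errors

Fan and Li (2012) study feature selection in mixed models without outliers, and Gumedze et al. (2010) introduce the VIOM in mixed models. High-breakdown methods for these models (Copt and Victoria-Feser 2006; Lopuhaä 2022) rely on many independent groups and count contamination by groups. Portnoy (1977) gives an approximate minimax theory under weak serial dependence.

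Corrupted sensing (Foygel and Mackey 2014) allows general structured corruption, but its error bounds are of the order of the noise level and do not vanish as $n$ grows. The same is true of standard model selection bounds, which pay $n^{-1}\log(\text{number of models})$ in squared error. The count in (ii) has a noiseless precedent: a typical sparse vector can be recovered from about one linear measurement per non-zero entry, against two in the worst case (Wu and Verdú 2010). We know of no earlier minimax result for a general covariance and a fixed fraction of outliers.

## 3 Our Proposal

Let $y=X\beta+\varepsilon$, where $X$ is $n\times p$ and $\beta$ has at most $s$ non-zero entries, $1\le s\le p$. Our main model for the errors is
$$\varepsilon=\xi+\gamma+\phi,\qquad \xi\sim N(0,\Sigma),\qquad \gamma\sim N(0,\operatorname{diag}\omega).\tag{1}$$
Here $\xi$ and $\gamma$ are independent and $\Sigma$ is positive definite. The variance inflations $\omega_i\ge0$ and mean shifts $\phi_i$ are arbitrary, but vanish outside an unknown set of at most $k$ cases.

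We observe $(\widetilde X,\widetilde y)$, obtained by replacing at most $m$ rows of $(X,y)$. The replacement may be randomized and may depend on all the data. The norm $\|\cdot\|$ is Euclidean.

**Conditions List 1 (Design).** *The rows $x_i$ of $X$ are i.i.d., centered and independent of $\varepsilon$. For a constant $B\ge1$ and every unit vector $v$ with at most $2s$ non-zero entries:*

*A. $\mathbb E\exp\{(x_1^Tv)^2/B^2\}\le2$;*

*B. $x_1^Tv$ has a density bounded by $B$.*

The estimator does not use (1). Its inputs are $s$, $m$ and a family $\mathcal L$ of linear subspaces of $\mathbb R^n$ such that, for constants $A\ge1$ and $\eta\in(0,1)$,
$$|\mathcal L|\le e^{An},\qquad \operatorname{codim}L\ge2m+\eta n\quad\text{for all }L\in\mathcal L.\tag{2}$$
Each $L$ is a guess at the directions in which the errors are large. An intercept can be removed as a nuisance by including it in every $L$. Throughout, $c,C,c_0,C_0,\dots$ are positive constants that depend only on $A,B,\eta$.

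Let $\mathbb R^F$ be the space of vectors supported on $F$, and define
$$D_j(r)=n^{-1/2}\min\{\operatorname{dist}(r,L+\mathbb R^F):L\in\mathcal L,\ |F|\le j\},\qquad \sigma_*=D_0(\varepsilon).$$
Thus $\sigma_*$ is the noise level left by the best guess.

### 3.1 Step 1: Trimmed Fit and Scale

Let $\widetilde\beta$ minimize $D_m(\widetilde y-\widetilde Xb)$ over $s$-sparse $b$, and let $\widehat\sigma$ be the minimum. This is a form of least trimmed squares (Rousseeuw 1984).

**Proposition 1 (Bounded error).** *Assume Conditions List 1, (2) and $s\log(ep/s)\le cn$. For any fixed $\varepsilon$, with probability at least $1-2e^{-n}$ and for all replacements of $m$ rows,*
$$\widehat\sigma\le\sigma_*,\qquad\|\widetilde\beta-\beta\|\le C_0\widehat\sigma,\qquad D_{2m}(\varepsilon)\le C_0\widehat\sigma.$$

If $\widehat\sigma=0$ or $m>c_1n$, we stop and return $\widehat\beta=\widetilde\beta$. Otherwise we refine the fit, as in MM-estimation (Yohai 1987). The constants $c_1$ and $C_1$ (used below) are fixed in the proof of Theorem 1.

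### 3.2 Step 2: A Subharmonic Loss

Put $J=\lfloor\eta n/2\rfloor$. For each set $E$ of at most $2m$ cases, define
$$\ell(r)=n\min\Big[1,\ \min_{j\ge0}\{D_{2m+j}(r)+j/J\}\Big],\qquad \ell_E(r)=\inf_{h\in\mathbb R^E}\ell(r+h).$$
Let $P_tf(r)=\mathbb Ef(r+\sqrt t\,g)$, where $g\sim N(0,I_n)$. We apply the regularization of Lasry and Lions (1986) and then integrate along the heat flow:
$$V_E(r)=\sup_z\inf_w\{\ell_E(w)+2\|w-z\|^2-4\|z-r\|^2\},\qquad U_E=\int_0^KP_tV_E\,dt.$$

**Proposition 2 (Subharmonic loss).** *Assume (2), $J\ge1$ and $m\le J/16$. There is $K=K(A,\eta)$ such that, everywhere on $\mathbb R^n$:*

1. *$U_E$ does not depend on the coordinates in $E$. Moreover $\|\nabla U_E\|\le K\sqrt n$, the gradient is $8K$-Lipschitz, and $|\partial_i^3U_E|\le16\sqrt K$.*
2. *$\|\nabla U_E-\nabla U_\emptyset\|\le C\sqrt m$.*
3. *$\operatorname{tr}\nabla^2U_E(r)\ge n\{1-2D_{2m}(r)\}$.*

By part 3, the loss has positive average curvature near every subspace in $\mathcal L$ at once. We therefore never have to decide which subspace is the right one.

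Let $\tau$ be the integer power of two in $[C_1\widehat\sigma,2C_1\widehat\sigma)$, and set
$$\widehat\beta_E\in\arg\min\big\{U_E\big((\widetilde y-\widetilde Xb)/\tau\big):\ \|b\|_0\le s,\ \|b-\widetilde\beta\|\le C_0\widehat\sigma\big\}.$$

### 3.3 Step 3: Leverage Points

We keep the fit that is most stable under further deletions, in the spirit of resilience (Steinhardt et al. 2018):
$$\widehat\beta=\widehat\beta_{\widehat E},\qquad\widehat E\in\arg\min_{|E|\le m}\ \max_{|E'|\le m}\|\widehat\beta_E-\widehat\beta_{E\cup E'}\|.$$
Write $\alpha_m=(m/n)\sqrt{\log(en/m)}$, with $\alpha_0=0$.

**Theorem 1 (Oracle inequality for arbitrary errors).** *Assume Conditions List 1 and (2). Let $u\ge1$ satisfy $s\log(ep/s)+u\le cn$. For every fixed $\varepsilon\in\mathbb R^n$, the following hold with probability at least $1-e^{-u}$, for all replacements of $m$ rows.*

1. *Estimation:*
$$\|\widehat\beta-\beta\|\le C\sigma_*\Big\{\sqrt{\frac{s\log(ep/s)+u}{n}}+\alpha_m\Big\}.$$
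2. *Selection: suppose $\beta$ has exactly $s$ non-zero entries, each larger in absolute value than $C\sigma_*\{\sqrt{(s+\log p+u)/n}+\alpha_m\}$. Then $\widehat\beta$ has the same support as $\beta$, and $\|\widehat\beta-\beta\|\le C\sigma_*\{\sqrt{(s+u)/n}+\alpha_m\}$.*

For $m=0$, these are the rates of best subset selection after projecting out the best $L$. The size of $\mathcal L$ affects only the constants.

## 4 Minimax Theory

### 4.1 The Effective Noise Level

Let $\sigma_1^2\le\dots\le\sigma_n^2$ be the eigenvalues of $\Sigma$. For real $t\le n$, write $\sigma_t=\sigma_{\max(1,\lceil t\rceil)}$.

Let $\mathcal R$ be the infimum of the radii $R$ for which some estimator, given $\Sigma$, satisfies $\mathbb P(\|\widehat\beta-\beta\|\le R)\ge0.9$ in model (1), for all $s$-sparse $\beta$ and all admissible contaminations.

**Theorem 2 (Spectral quantile law).** *Assume Conditions List 1, $s\log(ep/s)\le cn$, and $q:=k+2m\le(1-\eta)n$. For every positive definite $\Sigma$,*
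$$c\,\sigma_{q-\eta n}\Big\{\sqrt{\frac{s\log(ep/s)}n}+\frac mn\Big\}\ \le\ \mathcal R\ \le\ C\,\sigma_{q+\eta n}\Big\{\sqrt{\frac{s\log(ep/s)}n}+\alpha_m\Big\},$$
*where $c$ and $C$ depend only on $B$ and $\eta$. The lower bound holds even if $\phi=0$. If $q\ge n$, then $\mathcal R=\infty$.*

Suppose that $\sigma_{q+\eta n}/\sigma_{q-\eta n}$ is bounded for some fixed $\eta$. Then the bounds agree up to a constant, apart from the factor $\sqrt{\log(en/m)}$ in the leverage term. No bound on the condition number of $\Sigma$ is needed.

The theorem also locates sharp transitions. Let $\Sigma$ have $n/3$ eigenvalues equal to $\delta^2\ll1$ and the rest equal to one, and let $m=0$. The optimal error then jumps by a factor of order $1/\delta$ as $k/n$ crosses $1/3$, for every choice of eigenvectors.

### 4.2 Exact Efficiency

For a random vector $Y$ with density $f$, let $\mathcal I(Y)=\mathbb E\|\nabla\log f(Y)\|^2$. Define
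$$\mathcal I_n=\inf\mathcal I(\xi+\Phi),$$
where $\Phi$ ranges over the random $k$-sparse vectors independent of $\xi$.

**Conditions List 2 (Efficiency).**

*A. Design: the rows are $N(0,\Psi)$ with $\Psi$ unknown, $s$ is fixed, and $\log p=o(n)$.*

*B. Contamination: model (1) holds with $m=0$ and $k\le(1-\eta)n$.*

*C. Covariance: $\Sigma$ is known and, in suitable units, $1\le\sigma_1\le\sigma_{k+\eta n}\le B$.*

*D. Signal: $\beta$ has support $S$ of size $s$, and $\min_{j\in S}|\beta_j|\ge\mu_n$, where $n\mu_n^2/\log(ep)\to\infty$.*

Condition C leaves the large eigenvalues free. It allows long memory, random-walk errors and arbitrarily strong random effects.

**Theorem 3 (Exact minimax variance).** *Under Conditions Lists 1 and 2, as $n\to\infty$:*

1. *Order: $cn\le\mathcal I_n\le n$.*
2. *Attainability: there are a randomized estimator $\check\beta$ and a statistic $\widehat{\mathcal I}$ such that, uniformly over $\beta$ and the outliers, $\check\beta$ has support $S$ with probability tending to one, and*
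$$(\widehat{\mathcal I}\,\Psi_{SS})^{1/2}(\check\beta_S-\beta_S)\to^dN(0,I_s),\qquad\widehat{\mathcal I}\ge\{1-o_P(1)\}\,\mathcal I_n.$$
3. *Optimality: every estimator $\bar\beta$, even one that knows $S$, satisfies*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{\beta,\phi,\omega}\mathbb E\min\big\{\mathcal I_n\|\Psi_{SS}^{1/2}(\bar\beta_S-\beta_S)\|^2,M\big\}\ge s.$$

By part 2, $\check\beta$ attains equality in part 3.

This efficiency costs nothing in breakdown. Take any $m'$ with $k+2m'\le(1-\eta)n$, and run Step 1 for $(k,m')$ with the family used in the proof of Theorem 2. Return $\widetilde\beta$ if $\|\check\beta-\widetilde\beta\|>C_0\widehat\sigma+1$, and $\check\beta$ otherwise. By Proposition 1, part 2 still holds, and the error is $O_P(\sigma_{k+2m'+\eta n})$ when $m'$ rows are replaced. By Theorem 2, no estimator has bounded error once $k+2m'\ge n$.

### 4.3 Computation

Our estimators use exhaustive search, whereas convex programs suffice for response outliers with $\Sigma=I_n$. The next result indicates that this difference is intrinsic.

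**Theorem 4 (Computational barrier).** *Let $n$ be even, $1\le k\le n/4$, $m=0$, $p=1$, $x_i\sim N(0,1)$ and $R_n\ge1$. Suppose an algorithm with input $(\Sigma,X,y)$ has error at most $R_n\sigma_{n/2}$ with probability at least $0.9$, for all $\Sigma$, $\beta$ and $k$-sparse $\phi$. Then there is a test on subspaces of $\mathbb R^n$ of dimension $n/2+1$ which, with probability tending to one:*

1. *accepts any given subspace that contains a non-zero $k$-sparse vector;*
2. *rejects a uniformly random subspace.*

*The test uses $O(\log n)$ calls to the algorithm and polynomially many real arithmetic operations and Gaussian draws.*

For $k$ proportional to $n$, such a test is conjectured not to exist in polynomial time. Low-degree lower bounds support this conjecture (Ding et al. 2021; Mao and Wein 2021). Under it, no polynomial $R_n$ can be achieved efficiently, although Theorem 2 gives error $O(\sigma_{n/2}/\sqrt n)$. Kelner et al. (2024) and Buhai et al. (2024) use related reductions for sparse regression with ill-conditioned designs.

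## 5 Applications to Mixed Models and Time Series

Because $\mathcal L$ may be exponentially large, the covariance need not be known.

**Corollary 1 (Unknown covariance).** *Assume Conditions List 1, $s\log(ep/s)\le cn$ and $q=k+2m\le(1-\eta)n$. In each case below there is an estimator with error at most $C\bar\sigma\{\sqrt{s\log(ep/s)/n}+\alpha_m\}$ with probability at least $0.9$.*

1. *Arbitrary random effects. Let $\varepsilon=Zb+e$ plus a $k$-sparse vector. Here $Z$ is known with rank at most $(1-\eta)n-q$, $b$ is arbitrary, and $\mathbb Ee_i^2\le\bar\sigma^2$.*
2. *Variance components. Let $\varepsilon=e+\sum_{l=1}^tZ_lb_l$, with known $Z_l$, at most $An$ random effects, and $t\le n/\log(2n+2)$. Before contamination it is centered with covariance $\Sigma=\theta_0I_n+\sum_l\theta_lZ_lZ_l^T$. The $\theta_l$ are unknown, with $\theta_l/\theta_0\in\{0\}\cup[2^{-n},2^n]$. Any $k$ entries of $e,b_1,\dots,b_t$ are then altered. One may take $\bar\sigma=\sigma_{q+\eta n}$.*
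3. *Stationary errors. Let $\varepsilon$ be a centered stationary series plus a $k$-sparse vector. Its spectral density $\lambda$ is fixed, unknown, and continuous outside a finite set. For large $n$, one may take any fixed $\bar\sigma>0$ such that $\lambda\le\bar\sigma^2$ on a fraction at least $q/n+2\eta$ of the frequencies.*

Part 2 covers the mixed-model problem raised by Insolia et al. (2021), including crossed effects. The lower bound of Theorem 2 applies to it as well.

## 6 Final Remarks

Outliers need not be detected for feature selection and efficient estimation to succeed. Their cost is the loss of the most precise directions of the error distribution.

The results have limits. The design must have independent rows, and the constants in Theorems 1 and 2 deteriorate as $\eta\to0$. The bounds $s$, $k$ and $m$ are inputs. We do not know whether the factor $\sqrt{\log(en/m)}$ is necessary. The constant $\mathcal I_n$ is characterized variationally, and attaining it uses a known $\Sigma$. Finally, Theorem 4 relies on mean shifts. Whether variance inflation alone can be handled in polynomial time for every $\Sigma$ remains open.

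## Appendix A: Theoretical Results

The tools (T1)–(T5) are stated in Appendix B. The assumption $s\log(ep/s)\le cn$, with $c$ small, forces $n$ to be large. We use repeatedly that $D_j$ is positively homogeneous and $n^{-1/2}$-Lipschitz, and that
$$D_{j+i}(r+h)\le D_j(r)\quad\text{if }\|h\|_0\le i.\tag{A.1}$$

**Proof of Proposition 1.** By (T2), with probability at least $1-e^{-n}$,
$$\|X\Delta\|\le C'\sqrt n\,\|\Delta\|\quad\text{for all $2s$-sparse }\Delta.\tag{A.2}$$

Let $\Pi$ project onto the orthogonal complement of $L+\mathbb R^F+\operatorname{span}(\varepsilon)$, where $L\in\mathcal L$ and $|F|\le2m$. There are at most $e^{(A+1)n}$ such projections, each of rank at least $\eta n/2$. For a $2s$-sparse unit vector $v$, (T1) gives
$$\mathbb P(\|\Pi Xv\|\le2\delta\sqrt n)\le(C\delta)^{\eta n/2}.$$

Take a $(\delta/C')$-net of the unit sphere on each support. As $2s\le\eta n/4$, these nets have at most $e^{2n}(3C'/\delta)^{\eta n/4}$ points in total. For a small constant $\delta$, the union bound over points and projections is at most $e^{-n}$. With (A.2), we obtain $\|\Pi X\Delta\|\ge\delta\sqrt n\|\Delta\|$ for all $\Pi$. Hence
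$$D_{2m}(\varepsilon+X\Delta)\ge\delta\|\Delta\|\quad\text{for all $2s$-sparse }\Delta.$$

By (A.1), $\widehat\sigma\le D_m(\widetilde y-\widetilde X\beta)\le\sigma_*$ and $D_{2m}(y-X\widetilde\beta)\le\widehat\sigma$. Thus $\|\widetilde\beta-\beta\|\le\widehat\sigma/\delta$. Finally, (A.2) gives $D_{2m}(\varepsilon)\le(1+C'/\delta)\widehat\sigma$. ∎

**Proof of Proposition 2.** The functions $\ell$ and $\ell_E$ are $\sqrt n$-Lipschitz with values in $[0,n]$. By (A.1),
$$\ell-2mn/J\le\ell_E\le\ell\le nD_{2m},\qquad 2mn/J\le n/8.$$

The map $\ell_E\mapsto V_E$ is monotone, and it commutes with translations and with adding constants. Hence $V_E$ is $\sqrt n$-Lipschitz, ignores the coordinates in $E$, and satisfies $-2mn/J\le V_E-V_\emptyset\le0$. Taking $w=r$ in its definition gives $V_E\le\ell_E$. Taking $z=r$ gives $V_E\ge\ell_E-n/8$. So
$$\ell-n/4\le V_E\le nD_{2m}.\tag{A.3}$$

Write $G(z)=\inf_w\{\ell_E(w)+2\|w-z\|^2\}$, so that $G(z)-2\|z\|^2$ is concave. The function $V_E(r)+4\|r\|^2$ is a supremum of affine functions and is therefore convex. On the other hand,
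$$V_E(r)-4\|r\|^2=\sup_z\{G(z)-2\|z\|^2-2\|z-2r\|^2\}$$
is concave, because the expression in braces is jointly concave in $(z,r)$. It follows that $\nabla V_E$ exists and is $8$-Lipschitz. Gaussian integration by parts gives $|\partial_i^3P_tV_E|\le8/\sqrt t$. Integrating these bounds over $t$ proves part 1.

The function $W=U_E-U_\emptyset$ has oscillation at most $2Kmn/J$ and a $16K$-Lipschitz gradient. A gradient step from $r$ lowers $W$ by at least $\|\nabla W(r)\|^2/(32K)$. Hence $\|\nabla W\|^2\le64K^2mn/J$, which proves part 2.

Each subspace $L+\mathbb R^F$ with $|F|\le2m+J$ has codimension at least $\eta n/2$. By (T1), if $K$ is large then for every $r$,
$$\mathbb P\{D_{2m+J}(r+\sqrt Kg)<1\}\le e^{(A+1)n}(C/\sqrt K)^{\eta n/2}\le1/4.$$
Since $\ell=n$ wherever $D_{2m+J}\ge1$, we have $P_K\ell\ge3n/4$. Then (A.3) gives $P_KV_E\ge n/2$. By the heat equation,
$$\operatorname{tr}\nabla^2U_E=2(P_KV_E-V_E)\ge n-2nD_{2m}.\qquad∎$$

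The next lemma turns the Laplacian bound into curvature of the objective.

**Lemma 1.** *Assume the hypotheses of Propositions 1 and 2. Fix $E$, and fix $r$ with $D_{2m}(r)\le1/8$. Put*
$$Q(w)=U_E(r+w)-U_E(r)-\nabla U_E(r)^Tw.$$
*There are constants $c_0,\rho_0>0$ such that, with probability at least $1-e^{-c_0n}$,*
$$Q(X\Delta)\ge c_0n\|\Delta\|^2\quad\text{for all $2s$-sparse $\Delta$ with }1/n\le\|\Delta\|\le\rho_0.$$

**Proof.** Fix $\Delta$, and write $\rho=\|\Delta\|$ and $w=X\Delta$. The entries of $w$ are i.i.d. and centered. By Conditions List 1, their variance $t$ lies in $[\rho^2/(12B^2),B^2\rho^2]$. Take $\rho_0\le1/(8B)$, so that $t\le1/64$.

*Mean.* Since $P_aD_{2m}(r)\le1/8+\sqrt a$, Proposition 2(3) gives
$$\mathbb EQ(\sqrt t\,g)=\frac12\int_0^tP_a(\operatorname{tr}\nabla^2U_E)(r)\,da\ge nt/4.$$
Replace the Gaussian entries by those of $w$ one at a time. The first two moments match and $\partial_i^3U_E$ is bounded, so the mean changes by at most $Cn\rho^3$. For small $\rho_0$ we get $\mathbb EQ(w)\ge4c'n\rho^2$, where $c'=1/(400B^2)$.

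*Concentration.* The Lipschitz bound on the gradient gives
$$|Q(w)-Q(w')|\le8K\max(\|w\|,\|w'\|)\,\|w-w'\|.\tag{A.4}$$
Let $w'$ be $w$ with its entries clipped to $[-M\rho,M\rho]$. As $M\to\infty$, the ratio $\mathbb E\|w-w'\|^2/(n\rho^2)$ tends to zero at a rate that depends only on $B$. Choose $M$ to be a large constant. Then (A.4) and the Cauchy–Schwarz inequality give $\mathbb E|Q(w)-Q(w')|\le c'n\rho^2$. Bernstein's inequality for $\|w\|^2$ and $\|w-w'\|^2$ gives $|Q(w)-Q(w')|\le c'n\rho^2/2$, except with probability $2e^{-c''n}$.

On the cube $[-M\rho,M\rho]^n$, the function $Q$ is the difference of the convex functions $Q+4K\|\cdot\|^2$ and $4K\|\cdot\|^2$. Both are $C\rho\sqrt n$-Lipschitz there. By (T3), after decreasing $c''$, we have $|Q(w')-\mathbb EQ(w')|\le c'n\rho^2/2$ except with probability $Ce^{-c''n}$. Therefore
$$\mathbb P\{Q(w)<2c'n\rho^2\}\le Ce^{-c''n}.$$

*Uniformity.* For each support and each dyadic range of $\|\Delta\|$, take a net of small constant relative precision. The total number of points is at most $(Cp/s)^{2s}\log_2(2n)\le e^{c''n/2}$. A union bound covers these points. Then (A.2) and (A.4) extend the inequality to all $\Delta$, with $c'$ in place of $2c'$. ∎

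**Proof of Theorem 1.** Set $C_1=\max(8C_0,2C_0/\rho_0)$. Choose $c_1$ so small that $m\le c_1n$ implies both $m\le J/16$ and that there are at most $e^{c_0n/2}$ sets $E$. Work on the event of Proposition 1.

In every case $\|\widehat\beta-\beta\|\le2C_0\widehat\sigma$. If $m>c_1n$ or $\widehat\sigma\le\sigma_*/\sqrt n$, this gives both error bounds. It also gives support recovery, because an $s$-sparse vector whose distance from $\beta$ is less than the smallest of the $s$ non-zero $|\beta_j|$ has the same support as $\beta$. Assume from now on that neither case occurs.

Let $\tau_0$ be the power of two in $[C_1\sigma_*,2C_1\sigma_*)$. Then $\tau$ is one of the non-random values $\tau_i=2^{-i}\tau_0$ with $0\le i\le\log_2(2\sqrt n)$. Moreover, $r_i=\varepsilon/\tau_i$ satisfies $D_{2m}(r_i)\le1/8$ for the realized $i$. By a union bound, Lemma 1 holds for all $i$ with this property and all $E$, except with probability $e^{-c_0n/4}$.

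Fix a set $S$ of size $s$ containing the support of $\beta$. Put
$$H_j=s+\log\tbinom pj+u,\qquad a_{E,i}=\nabla U_E(r_i).$$
The vectors $a_{E,i}$ are non-random. Consider the sets $T\supseteq S$ with $|T\setminus S|=j\le s$. Apply (T2) to $a_{\emptyset,i}$ with $z=u+\log\binom pj+i+j+5$. Apply it also to each $a_{E,i}-a_{\emptyset,i}$, with $z$ increased by $2m\log(en/m)$. By Proposition 2, outside an event of probability $e^{-u}/2$, for all $T$, $E$ and $i$,
$$\|X_T^Ta_{E,i}\|\le C\sqrt{n(H_j+i)}+C\sqrt m\sqrt{H_j+i+m\log(en/m)}\le Cn\Big\{\sqrt{\tfrac{H_j+i}n}+\alpha_m\Big\}.$$
Since $u\le cn$, the total failure probability is at most $e^{-u}$.

Let $E_0$ be the set of replaced rows, and let $E\supseteq E_0$ with $|E|\le2m$. The loss $U_E$ ignores the replaced rows, and $\beta$ is feasible in Step 2. So $\Delta=(\beta-\widehat\beta_E)/\tau_i$ satisfies $U_E(r_i+X\Delta)\le U_E(r_i)$. Also $\|\Delta\|\le2C_0/C_1\le\rho_0$. By Lemma 1, either $\|\Delta\|<1/n$ or $c_0n\|\Delta\|^2\le|a_{E,i}^TX\Delta|$. Since $2^{-i}\sqrt{1+i}\le1$, in both cases
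$$\|\widehat\beta_E-\beta\|\le C_2\sigma_*\big(\sqrt{H_j/n}+\alpha_m\big),\tag{A.5}$$
where $j$ is the number of non-zero entries of $\widehat\beta_E$ outside $S$.

Let $R$ be the largest value of $\|\widehat\beta_E-\beta\|$ over these $E$. The criterion in Step 3 is at most $2R$ at $E_0$. Hence $\|\widehat\beta_{\widehat E}-\widehat\beta_{\widehat E\cup E_0}\|\le2R$, and so $\|\widehat\beta-\beta\|\le3R$. As $H_j\le2s\log(ep/s)+u$, part 1 follows.

For part 2, suppose $j\ge1$ in (A.5). Then $\widehat\beta_E$ misses at least $j$ true features, so its error is at least $\sqrt j\min_{l\in S}|\beta_l|$. This contradicts (A.5), because $H_j\le j(s+\log p+u)$. Thus $j=0$ for every such $E$. This gives the stated error bound for $\widehat\beta$, and hence its support. ∎

**Proof of Theorem 2.** *Upper bound.* Let $d=\lceil q+\eta n\rceil$, and let $W_\Sigma$ be the span of the eigenvectors of $\Sigma$ with index above $d$. The family
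$$\mathcal L=\{W_\Sigma+\mathbb R^F:|F|\le k\}$$
satisfies (2) with $A=1$. One of its members contains $\gamma+\phi$, so
$$\mathbb E\sigma_*^2\le n^{-1}\sum_{i\le d}\sigma_i^2\le\sigma_d^2.\tag{A.6}$$
Apply Theorem 1 conditionally on $\varepsilon$ with $u=3$, and use Markov's inequality.

*Lower bound.* Write $\underline\sigma=\sigma_{q-\eta n}$ and $M_F=(\Sigma_{F^cF^c})^{-1}$. Let $l\ge0$ be an integer with $q-\eta n/2\le l\le q$. Applying (T5) with $j=\max(0,\lfloor q-\eta n\rfloor)$ gives a set $F$ with
$$|F|=l,\qquad\operatorname{tr}M_F\le\frac{2n}{\eta\,\underline\sigma^2}.\tag{A.7}$$

We first prove $\mathcal R\ge c\underline\sigma m/n$ for $m\ge1$. Put $t=\min(2m,\lfloor\eta n/2\rfloor)$, so that $t\ge cm$. Take $F$ from (A.7) with $l=q-t\ge k$. We compare $\beta=0$ with $\beta'=(\rho,0,\dots,0)^T$, conditionally on $X$.

Consider a Gaussian vector with precision matrix $M_F$, and shift the mean of its $i$-th coordinate by $h$. The other coordinates keep their law. The conditional law of coordinate $i$, whose variance is $1/(M_F)_{ii}$, moves by $h$. So the two vectors can be coupled to agree off $i$ and to differ at $i$ with probability at most $|h|(M_F)_{ii}^{1/2}$.

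Chaining these couplings over $i\in F^c$, we couple the outlier-free responses under $\beta$ and $\beta'$. The expected number of disagreements on $F^c$ is at most
$$\rho\sum_{i\in F^c}\mathbb E|x_{i1}|\,(M_F)_{ii}^{1/2}\le B\rho\sqrt{n\operatorname{tr}M_F}.$$
This is at most $t/10$ for $\rho=c\underline\sigma t/n$.

Now inflate the variances of $k$ cases in $F$. If the inflation is large enough, the two added Gaussian terms can be coupled, given everything else, so that these $k$ responses agree with probability at least $0.9$. Thus, with probability at least $0.8$, the two response vectors differ in at most $t+(l-k)=2m$ places.

On that event, each adversary simulates the other vector from the coupling and changes at most $m$ entries to reach a common intermediate vector. The observed data then coincide with probability at least $0.8$, which forces $\mathcal R\ge\rho/2$. If $q\ge n$, the same argument with $F=\{1,\dots,n\}$ works for every $\rho$.

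It remains to obtain the first term. If $2m>\eta n/2$, it is dominated by the term just proved. Otherwise take $l=k$ in (A.7), and inflate the variances on $F$. As the inflation grows, the precision matrix of $\varepsilon$ tends to $M_F$ padded with zeros. The rows of $X$ are independent and centered. So, for large inflation, the Kullback–Leibler divergence between the laws of $(X,y)$ under any two $s$-sparse vectors $\beta,\beta'$ is at most
$$B^2\|\beta-\beta'\|^2\operatorname{tr}M_F\le Cn\|\beta-\beta'\|^2/\underline\sigma^2.$$
There is a $c$-separated set of $s$-sparse unit vectors with log-cardinality at least $cs\log(ep/s)$ (see Raskutti et al. 2011). Rescale it by a small multiple of $\underline\sigma\sqrt{s\log(ep/s)/n}$. Fano's inequality, or the two-point bound when $s\log(ep/s)$ is bounded, completes the proof. ∎

**Proof of Theorem 3(1).** The choice $\Phi=0$ gives $\mathcal I_n\le\operatorname{tr}\Sigma^{-1}\le n$.

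For the other direction, let $Y=(\xi+\Phi)/(4B)$, and build $U=U_\emptyset$ from the family in the previous proof. By (A.6), $\mathbb ED_0(Y)\le1/4$. Proposition 2, integration by parts and the Cauchy–Schwarz inequality give
$$n/2\le\mathbb E\operatorname{tr}\nabla^2U(Y)\le K\sqrt{n\,\mathcal I(Y)}=4BK\sqrt{n\,\mathcal I(\xi+\Phi)}.\qquad∎$$

**Proof of Theorem 3(2).** Condition on $\gamma$ and absorb it into the $k$-sparse vector $\phi$. Fix $a\in(0,1/4)$. All bounds below are uniform in $\beta$ and $\phi$.

*A minimax score.* Let $G\sim N(0,aI_n)$ and $\xi'\sim N(0,(1+a)\Sigma)$ be independent. Consider predicting $G$ by $w(\phi+\xi'+G)$ under squared error, with gain $\mathbb E(2G^Tw-\|w\|^2)$.

When $\phi$ is replaced by a random $k$-sparse $\Phi$, the best predictor is $-a$ times the gradient of the log-density of the observation (Brown 1971). Its gain is $a^2\mathcal I(\Phi+\xi'+G)$. Now $(1+a)\Sigma+aI_n\preceq(1+2a)\Sigma$. Adding independent noise cannot increase $\mathcal I$, and the $k$-sparse vectors form a cone. The Bayes gain is therefore at least $a^2\mathcal I_n/(1+2a)$.

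Given $\phi$ and the observation $r$, the conditional mean of $G$ is $H(r-\phi)$, where $H=a\{(1+a)\Sigma+aI_n\}^{-1}$. The prediction problem is thus equivalent to estimating $\phi$ under the loss $\|H(\widehat\phi-\phi)\|^2$. By (T4), a single function $w$ has gain at least $a^2(1-2a)\mathcal I_n$ for every $k$-sparse $\phi$.

Let $v=w/\|w\|$, taken to be a fixed unit vector where $w=0$, and let $\kappa=G^Tv/a$. Since $a^2\kappa_+^2\ge2G^Tw-\|w\|^2$, we have $\mathbb E\kappa_+^2\ge(1-2a)\mathcal I_n$. Also $\mathbb E\kappa^4\le3n^2/a^2$. Put $\theta=\sqrt{(1-3a)\mathcal I_n}$. Then
$$a\mathcal I_n\le\mathbb E\big(\kappa^2\,\mathbf 1\{\kappa\ge\theta\}\big)\le(\sqrt3\,n/a)\,\mathbb P(\kappa\ge\theta)^{1/2}.$$
By part 1, $\mathbb P(\kappa\ge\theta)\ge p_0$ for some $p_0>0$ that does not depend on $n$.

*Amplification.* Write $\xi=\Sigma^{1/2}z$ and $\xi'=\Sigma^{1/2}(z+\sqrt a\,g')$, with $g'$ an independent standard Gaussian vector. Let $h(z)=\mathbb P(\kappa\ge\theta\mid z)$. The set $\{h\ge p_0/2\}$ has probability at least $p_0/2$. By Gaussian concentration, with probability at least $1-a$ the vector $z$ lies within a distance of this set that does not depend on $n$.

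A change of measure and the Cauchy–Schwarz inequality give $h(z')^2\le h(z)\exp(\|z-z'\|^2/a)$. Hence $h(z)\ge p_1$ with probability at least $1-a$, where $p_1>0$ does not depend on $n$. Fix $T$ with $(1-p_1)^T\le a$. Among $T$ independent draws of $(g',G)$ sharing the same $z$, at least one has $\kappa\ge\theta$ with probability at least $1-2a$.

*The estimator.* By Theorem 1 and (A.6), $\widehat\beta$ has support $S$ with probability tending to one, and its error is $O_P(n^{-1/2})$. Following Le Cam's discretization device, round its non-zero entries to a grid of mesh $n^{-1/3}$ with an independent uniform offset. With probability tending to one, the result equals the rounding $b$ of $\beta_S$. We may therefore condition on the offset and treat $S$ and $b$ as fixed. Write $X$ and $\Psi$ for $X_S$ and $\Psi_{SS}$.

For $l\le T$, draw independent standard Gaussian vectors $g_l,g_l'$, and compute
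$$v_l=v\big(y-Xb+\sqrt a\,\Sigma^{1/2}g_l'+\sqrt a\,g_l\big),\qquad\widehat\kappa_l=g_l^Tv_l/\sqrt a.$$
Draw $\vartheta$ uniformly from $[0,1]$, and take the first $l$ with $\widehat\kappa_l\ge\theta-\vartheta$. Return
$$\check\beta_S=b+(X^TX/n)^{-1}X^Tv_l/\widehat\kappa_l,\qquad\widehat{\mathcal I}=\widehat\kappa_l^2,$$
with the other coefficients set to zero. If there is no such $l$, return $\widehat\beta$ and $\widehat{\mathcal I}=\mathcal I_n$.

*Its distribution.* Put $\Delta=\beta_S-b$ and $\delta=\Delta^T\Psi\Delta=O(n^{-2/3})$. Let $G_l=X\Delta+\sqrt a\,g_l$ and $\kappa_l=G_l^Tv_l/a$. The argument of $v$ in $v_l$ is $\phi+\xi+\sqrt a\,\Sigma^{1/2}g'_l+G_l$.

The rows of $(G_1,\dots,G_T)$ are i.i.d. $N(0,aI_T+\delta\mathbf 1\mathbf 1^T)$. The divergence of their joint law from the law with $\delta=0$ is $O(n\delta^2)\to0$. Under the latter law, the $G_l$ are independent. It follows that:

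- $\max_l\kappa_l\ge\theta$ with probability at least $1-2a-o(1)$;
- $\kappa_l=O_P(\sqrt n)$, and $G_{l'}^Tv_l=O_P(1)$ for $l'\ne l$.

Let $\mathcal F$ be generated by $\xi$, $\vartheta$ and all the $G_l$ and $g_l'$. Each $v_l$ is $\mathcal F$-measurable. We now use Gaussian conditioning, as in Brillinger (1983). Given $\mathcal F$, the rows of $X$ are independent and Gaussian. Row $i$ has mean $\Psi\Delta\sum_{l'}(G_{l'})_i/(a+T\delta)$, and the rows have a common non-random covariance $\Psi'=\Psi+O(\delta)$. Therefore
$$X^Tv_l=\kappa_l\Psi\Delta+N_l+o_P(1),\qquad N_l\mid\mathcal F\sim N(0,\Psi').$$

In particular, $\kappa_l-\widehat\kappa_l=\Delta^TX^Tv_l/a=o_P(1)$. The variable $\vartheta$ is independent of the $\kappa_l$ and has a bounded density. So, with probability tending to one, selection based on $\widehat\kappa_l$ agrees with selection based on $\kappa_l$, and the latter is $\mathcal F$-measurable. Since $X^TX/n=\Psi+O_P(n^{-1/2})$, the selected $l$ satisfies
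$$\widehat\kappa_l(\check\beta_S-\beta_S)=\Psi^{-1}N_l+o_P(1),\qquad\widehat{\mathcal I}\ge\{1-3a-o(1)\}\,\mathcal I_n.$$

These conclusions hold outside an event of probability at most $2a+o(1)$. Letting $a\to0$ sufficiently slowly gives the two displayed claims of part 2. The error is then $O_P(n^{-1/2})=o_P(\mu_n)$, so the support is $S$ with probability tending to one. ∎

**Proof of Theorem 3(3).** Draw $\phi$ from a law with $\mathcal I(\xi+\Phi)\le(1+1/n)\mathcal I_n$. The rows of $X$ are independent and centered, so the Fisher information matrix for $\beta_S$ is $\mathcal I(\xi+\Phi)\Psi_{SS}$.

Restrict $t=(\mathcal I_n\Psi_{SS})^{1/2}(\beta_S-\beta_S^0)$ to the cube $[-h,h]^s$, with $\beta^0$ chosen so that Condition D holds throughout. The van Trees inequality with a product of squared-cosine priors (Gill and Levit 1995) bounds the Bayes squared error for $t$ below by $s/(1+1/n+\pi^2/h^2)$. Projecting an estimator onto the cube makes its loss at most the minimum of the original loss and $4sh^2$. Take $M=4sh^2$ and let $h\to\infty$. ∎

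**Proof of Theorem 4.** Given a subspace $V$, draw a uniform unit vector $w\in V$. Let $\Pi$ project onto $V_0=V\cap w^\perp$. Set
$$h=n^2R_n,\qquad\Sigma=I_n+n^4h^2\Pi,$$
so that $\sigma_{n/2}=1$. Independently draw $X$, $\xi\sim N(0,\Sigma)$, $\beta\sim N(0,n^2R_n^2)$, and a chi variable $\chi$ with $n/2$ degrees of freedom. Run the algorithm on $y=X\beta+\xi+h\chi w$, and call the trial a success if its error is at most $R_n$.

Suppose $V$ is uniformly random. By rotation invariance, $\chi w$ has law $N(0,I_n-\Pi)$ given $V_0$. The noise is then Gaussian with covariance at least $h^2I_n$. When $\|X\|\le n$, the posterior law of $\beta$ given $(\Sigma,X,y)$ is Gaussian with variance at least $n^2R_n^2/2$. So the success probability is $O(1/n)$.

Suppose instead that $V$ contains a $k$-sparse unit vector $v$. Then $w=(v-\Pi v)/(v^Tw)$ almost surely. Hence $h\chi w=\phi-\mu$, where $\phi$ is $k$-sparse, $\mu\in V_0$, and
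$$\|\mu\|\le h\chi/|v^Tw|=O_P(nh).$$
Given $(w,\chi)$, the laws of $\xi-\mu$ and $\xi$ are within total variation distance $\|\mu\|/(n^2h)=o_P(1)$. So the success probability is at least $0.9-o(1)$.

Run $\lceil\log n\rceil$ trials with fresh randomness, and accept if any of them succeeds. ∎

**Proof of Corollary 1.** In each case we give a family satisfying (2), possibly with a larger $A$, for which $\mathbb E\sigma_*^2\le C\bar\sigma^2$. Theorem 1 and Markov's inequality then apply. Let $d=\lceil q+\eta n\rceil$.

For part 1, use the subspaces $\operatorname{col}(Z)+\mathbb R^F$ with $|F|\le k$.

For part 2, round each non-zero ratio $\theta_l/\theta_0$ up to a power of two. The resulting matrix satisfies $\Sigma\preceq\Sigma'\preceq2\Sigma$. Its eigenvectors do not depend on $\theta_0$, so there are at most $(2n+2)^t\le e^n$ candidates for $W_{\Sigma'}$. Add to each candidate the span of any $k$ columns of $[I_n,Z_1,\dots,Z_t]$. As in (A.6), $\mathbb E\sigma_*^2\le2\sigma_d^2$.

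For part 3, use the subspaces $W+\mathbb R^F$, where $|F|\le k$ and $W$ is spanned by any $n-d$ vectors of the real Fourier basis. There are at most $4^n$ of them. The second moment of each Fourier coefficient of the series is at most a constant times the Fejér mean of $\lambda$ at that frequency. Fejér means converge uniformly on compact sets of continuity points. For large $n$, at least $d$ coefficients therefore have second moment at most $C\bar\sigma^2$. Take $W$ to be spanned by $n-d$ basis vectors that include all the others. ∎

## Appendix B: Technical Details

**(T1) Small balls** (Rudelson and Vershynin 2015). Let $Y$ have independent entries with densities bounded by $B$, and let $\Pi$ be an orthogonal projection of rank $d$. Then $\Pi Y$ has a density bounded by $(C_*B)^d$, with $C_*$ absolute. Consequently, if $d\ge\eta n/2$, then $\mathbb P\{\|\Pi(Y+r)\|\le t\sqrt n\}\le(Ct)^{\eta n/2}$ for all $r$ and all $t>0$.

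**(T2) Sub-Gaussian designs** (see Vershynin 2018, Chapters 2 and 4). Assume Conditions List 1 and $s\log(ep/s)\le n$. Then (A.2) holds with probability at least $1-e^{-n}$. Also, for fixed $a\in\mathbb R^n$, $|T|\le2s$ and $z>0$, we have $\|X_T^Ta\|\le C\|a\|\sqrt{|T|+z}$ with probability at least $1-e^{-z}$.

**(T3) Convex concentration** (Talagrand 1996). Let $Y$ have independent entries in $[-M,M]$, and let $f$ be convex and $\Lambda$-Lipschitz on $[-M,M]^n$. Then $\mathbb P\{|f(Y)-\mathbb Ef(Y)|>t\}\le C\exp\{-ct^2/(M\Lambda)^2\}$, with absolute constants.

**(T4) Minimax theorem** (Le Cam 1986; Johnstone 2019, Chapter 4). Consider estimating the mean of a Gaussian vector with known non-singular covariance, under a positive definite quadratic loss, over a closed set of means. The minimax risk equals the supremum of the Bayes risks over priors on that set.

**(T5) Column selection** (Guruswami and Sinop 2012). For $0\le j\le l<n$, some set $F$ of size $l$ satisfies
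$$\operatorname{tr}(\Sigma_{F^cF^c})^{-1}\le\frac{l+1}{l+1-j}\sum_{i>j}\sigma_i^{-2}.$$
We recall their argument in this notation. Let $\Lambda=\Sigma^{-1}$, and let $e_l$ be the $l$-th elementary symmetric polynomial of its eigenvalues. The matrix $(\Sigma_{F^cF^c})^{-1}$ is a Schur complement of $\Lambda$, so its $i$-th diagonal entry is $\det\Lambda_{F\cup\{i\},F\cup\{i\}}/\det\Lambda_{FF}$. The average of its trace over $|F|=l$, with weights proportional to $\det\Lambda_{FF}$, is therefore $(l+1)e_{l+1}/e_l$. Every monomial of $e_{l+1}$ contains at least $l+1-j$ indices above $j$. Hence $(l+1-j)e_{l+1}\le e_l\sum_{i>j}\sigma_i^{-2}$.

## References

Bickel, P. J. and Collins, J. R. (1983). Minimizing Fisher information over mixtures of distributions. *Sankhyā A* 45.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

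Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Cook, R. D., Holschuh, N. and Weisberg, S. (1982). A note on an alternative outlier model. *J. R. Stat. Soc. B* 44.

Copt, S. and Victoria-Feser, M.-P. (2006). High-breakdown inference for mixed linear models. *J. Amer. Statist. Assoc.* 101.

Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS*.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

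Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021). The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory* 67.

d'Orsi, T., Novikov, G. and Steurer, D. (2021a). Consistent regression when oblivious outliers overwhelm. *ICML*. arXiv:2009.14774.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021b). Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*. arXiv:2111.02966.

Fan, Y. and Li, R. (2012). Variable selection in linear mixed effects models. *Ann. Statist.* 40.

Foygel, R. and Mackey, L. (2014). Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inform. Theory* 60.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* 26.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

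Gumedze, F. N., Welham, S. J., Gogel, B. J. and Thompson, R. (2010). A variance shift model for detection of outliers in the linear mixed model. *Comput. Statist. Data Anal.* 54.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Insolia, L., Chiaromonte, F., Li, R. and Riani, M. (2021). Doubly robust feature selection with mean and variance outlier detection and oracle properties. arXiv:2106.11941.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.

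Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. *NeurIPS*.

Lopuhaä, H. P. (2022). Highly efficient estimators with high breakdown point for linear models with structured covariance matrices. arXiv:2208.00715.

Mallows, C. L. (1978). Problem 78-4: minimizing an integral. *SIAM Rev.* 20.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Portnoy, S. L. (1977). Robust estimation in dependent situations. *Ann. Statist.* 5.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*

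Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.

Talagrand, M. (1996). A new look at independence. *Ann. Probab.* 24.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and Verdú, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory* 56.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.* 15.
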